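# A Simpler Proof of the General Upper Bounds for Monotone Recursive Proof Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoner can explain an entailment by showing a proof of it, and it should then choose a good one. Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova showed that, for every monotone recursive Φ-measure of proof quality, an optimal proof can be computed in polynomial time from a given derivation structure. The associated decision problem is therefore in P for polynomial derivers and in ExpTime for exponential ones, where the cost of producing the derivation structure is not counted. We give a short, self-contained proof of this theorem. It runs a classical fixed-point iteration on proofs that share their subproofs, and establishes optimality by one induction on the number of distinct sentences in a competing proof. It needs no greedy order, no pumping lemma, and no reduction to subgraphs of the derivation structure.

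## 1 Introduction

Users of a logic-based system often want to know why a consequence holds. For Description Logics (DLs), a natural answer is a proof assembled from the inferences of a reasoner. These inferences can usually be combined in many ways, and tools such as Evonne [5] select a combination that minimizes a measure of proof quality.

Alrabbaa et al. studied the complexity of this task. They represent the available inferences by a hypergraph, the *derivation structure*, which is supplied by a *deriver*. For structures of polynomial size, deciding whether a sufficiently good proof exists is NP-complete if the measure is size, but in P if it is tree size [3]. The main theorem of their subsequent paper [4, Theorem 12] extends the latter bound to all *monotone recursive Φ-measures*, and gives an ExpTime bound for structures of exponential size. Its proof first rewrites an arbitrary proof into a subgraph of the derivation structure [4, Lemma 7] and deduces that an optimum exists [4, Corollary 8]. It then verifies five properties of a Dijkstra-like algorithm [4, Lemma 11].

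Two older lines of work treat closely related problems. First, there are greedy algorithms, in particular Knuth's generalization of Dijkstra's algorithm to grammars [12] and the hyperpath algorithms of Gallo et al. [11]. Knuth's algorithm settles sentences in order of increasing weight. A concise analysis, such as the one in [10], shows that each greedy choice is optimal and that every derivable sentence is reached.

Second, one can iterate the optimality equations in the manner of Bellman and Ford [6]. The work closest to ours is Burghardt's treatment of this iteration for weighted tree grammars [7, Section 3], which adapts an algorithm of Aiken and Murphy [2]. He shows that round $k$ yields the least weight of a tree of height at most $k$, and then bounds the necessary height by the pumping lemma. Similar convergence bounds are known for absorptive semirings [1,9].

The results for grammars do not apply verbatim to the setting of [4]. There, the functions that combine weights are partial, an inference may use several proofs of the same premise, and efficient evaluation is guaranteed only for entire proofs.

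In this paper, we prove the theorem of [4] in its full generality. We use the classical iteration, but apply it to proofs instead of numbers. The simplification lies in the invariant: *round $k$ is at least as good as every proof that contains at most $k$ distinct sentences*. A smallest subproof of the conclusion does not use the conclusion again, so its premises are covered by round $k-1$. Since the number of distinct sentences is bounded from the outset, no bound on the height of proofs has to be shown. The same induction thus yields optimality, the existence of an optimum, and the number of rounds (see Table 1).

The ingredients are elementary. Passing to such a subproof is related to pumping, and counting the distinct nonterminals of a tree is a familiar device in formal language theory [8]. We claim neither the theorem nor the iteration as new, and we do not treat the lower bounds or the PSpace bounds of [4].

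**Table 1.** Correctness arguments for the computation of optimal derivations.

| Source | Processing order | Correctness rests on |
|---|---|---|
| Alrabbaa et al. [4] | by weight | reduction to subgraphs, existence of an optimum, five properties of the algorithm |
| Knuth's algorithm [10,12] | by weight | optimality of each greedy choice, reaching all derivable sentences |
| Burghardt [7] | fixed | two inductions on the rounds, pumping lemma |
| This paper | fixed | one induction on the number of distinct sentences |

## 2 Preliminaries

The definitions in this section and the next follow [4], but we use none of the results of that paper. We fix a logic, given by a set of *sentences* $\alpha$, each with a size $|\alpha|$, and a consequence relation $\models$. A *theory* $\mathcal T$ is a finite set of sentences. Nothing below is specific to DLs.

### 2.1 Proofs

A *hypergraph* $H=(V,E,\ell)$ has a finite set $V$ of vertices, a labeling $\ell$ of the vertices by sentences, and a set $E$ of *edges* $(S,d)$. Here $S\subseteq V$ is a possibly empty set of *sources* and $d\in V$ is the *target*. The label of an edge is $\ell(S,d):=(\{\ell(s)\mid s\in S\},\ell(d))$. The size $|H|$ is the total size of the labels of all vertices and edges.

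A *leaf* is a vertex that is the target of no edge, and a *sink* is a vertex that is a source of no edge. A *path* moves repeatedly from a source of an edge to its target, and $H$ is *acyclic* if no path of positive length returns to its start. We write $H_v$ for the subgraph formed by $v$, the vertices with a path to $v$, and all incoming edges of these vertices.

A *homomorphism* $h$ is a label-preserving map on vertices that sends edges to edges. The image $h(H)$ consists of the images of the vertices and edges of $H$.

**Definition 1 (Derivation Structure, Proof).** A *derivation structure* over $\mathcal T$ is a hypergraph whose leaves have labels in $\mathcal T$ and whose edge labels $(\mathcal S,\alpha)$ satisfy $\mathcal S\models\alpha$. It is a *proof* of $\alpha$ if it is acyclic, no vertex has two incoming edges, and it has a unique sink, labeled by $\alpha$. A *subproof* of a hypergraph $H$ is a subgraph that is a proof and all of whose leaves are leaves of $H$.

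If $H$ is an acyclic derivation structure in which no vertex has two incoming edges, then every $H_v$ is a proof. Moreover, if $\mathcal P$ is a proof, then $\mathcal P_v$ is its *only* subproof with sink $v$. Indeed, all vertices of such a subproof have a path to $v$, and none of them can lose its incoming edge without becoming a new leaf.

### 2.2 Derivers

**Definition 2 (Deriver).** A *deriver* $\mathfrak D$ maps each theory $\mathcal T$ and each sentence $\eta$ from a fixed set of supported conclusions to a derivation structure $\mathfrak D(\mathcal T,\eta)$ over $\mathcal T$, which contains a proof of $\eta$ over $\mathcal T$ iff $\mathcal T\models\eta$. It is *polynomial* if $|\mathfrak D(\mathcal T,\eta)|\le p(|\mathcal T|+|\eta|)$ for some polynomial $p$, and *exponential* if $|\mathfrak D(\mathcal T,\eta)|\le 2^{p(|\mathcal T|+|\eta|)}$. A proof over $\mathcal T$, of any sentence, is *admissible* if it has a homomorphism into $\mathfrak D(\mathcal T,\eta)$.

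We adopt two conventions from [4]. First, the cost of producing $\mathfrak D(\mathcal T,\eta)$ is not counted, and an algorithm may loop over its vertices and edges.

Second, distinct vertices of $\mathfrak D(\mathcal T,\eta)$ have distinct labels. We therefore identify them with their labels and write $\mathfrak D(\mathcal T,\eta)=(V,E)$. A proof over $\mathcal T$ is then admissible iff all its vertex labels are in $V$ and all its edge labels are in $E$.

In [4], only edge labels contribute to the size of a hypergraph. This gives the same classes of derivers, since isolated vertices belong to $\mathcal T$.

## 3 Measuring Proofs

A *measure* $\mathfrak m$ assigns to every proof a *weight* in $\mathbb Q_{\ge0}$. Lighter proofs are preferred.

**Definition 3 (Φ-Measure).** A measure $\mathfrak m$ is a *Φ-measure* if all proofs $\mathcal P$ satisfy the following conditions.

- **[P]** The weight $\mathfrak m(\mathcal P)$ can be computed in time polynomial in $|\mathcal P|$.
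- **[HI]** If $h$ is a homomorphism from $\mathcal P$ to some hypergraph, and $\mathcal P'$ has least weight among the subproofs of $h(\mathcal P)$ with a given sink, then $\mathfrak m(\mathcal P')\le\mathfrak m(\mathcal P)$.

**Definition 4 (Optimal Proof).** An admissible proof of $\eta$ is *optimal* if no admissible proof of $\eta$ is lighter. An instance of the problem $\mathsf{OP}(\mathfrak D,\mathfrak m)$ consists of a theory $\mathcal T$, a supported conclusion $\eta$ with $\mathcal T\models\eta$, and a number $q\in\mathbb Q_{\ge0}$. The question is whether $\eta$ has an admissible proof of weight at most $q$. We write $\mathsf{OP}_{\mathsf{binary}}$ if $q$ is given in binary.

### 3.1 Monotone Recursive Measures

**Definition 5.** A Φ-measure $\mathfrak m$ is *recursive* if there are a function $\mathsf{leaf}_{\mathfrak m}$ and a partial function $\mathsf{edge}_{\mathfrak m}$ such that every proof $\mathcal P$ with sink $v$ satisfies

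$$
\mathfrak m(\mathcal P)=
\begin{cases}
\mathsf{leaf}_{\mathfrak m}(\ell(v)) & \text{if } v \text{ is a leaf},\\
\mathsf{edge}_{\mathfrak m}\big(\ell(S,v),\{\!\{\mathfrak m(\mathcal P_s)\mid s\in S\}\!\}\big) & \text{if } (S,v) \text{ is an edge of } \mathcal P,
\end{cases}
\tag{1}
$$

where $\{\!\{\cdot\}\!\}$ denotes a multiset. It is *monotone* if lowering one element of the multiset never increases the value of $\mathsf{edge}_{\mathfrak m}$, provided that both values are defined.

Apart from [P], we need only the following two inequalities.

**Lemma 6.** *Let $\mathfrak m$ be a monotone recursive Φ-measure, and let $\mathcal P,\mathcal Q$ be proofs over $\mathcal T$.*

*(a) We have $\mathfrak m(\mathcal P_u)\le\mathfrak m(\mathcal P)$ for every vertex $u$ of $\mathcal P$.*

*(b) We have $\mathfrak m(\mathcal Q)\le\mathfrak m(\mathcal P)$ if both proofs are single leaves with the same label. The same holds if their sinks have equally labeled incoming edges $(S,v)$ in $\mathcal P$ and $(S',v')$ in $\mathcal Q$, each $s\in S$ shares its label with exactly one $s'\in S'$, and $\mathfrak m(\mathcal Q_{s'})\le\mathfrak m(\mathcal P_s)$ for all $s\in S$.*

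*Proof.* Since a proof has only one subproof with a given sink, [HI] implies:

$$
\text{if a proof } \mathcal R' \text{ is a homomorphic image of a proof } \mathcal R,\text{ then } \mathfrak m(\mathcal R'_u)\le\mathfrak m(\mathcal R) \text{ for all } u \text{ in } \mathcal R'. \tag{2}
$$

The identity map gives (a). It also follows from (2) that isomorphic proofs have equal weight, which settles the first case of (b).

For the second case, take disjoint copies of the proofs $\mathcal P_s$, $s\in S$, and join their sinks by one edge to a new vertex labeled $\ell(v)$. By (1), this proof has weight $\mathfrak m(\mathcal P)$. Now replace the copy of each $\mathcal P_s$, one at a time, by a fresh copy of $\mathcal Q_{s'}$. Every stage is a proof, so $\mathsf{edge}_{\mathfrak m}$ is defined at every stage, and by monotonicity the weight never increases. The last stage has $\mathcal Q$ as a homomorphic image: send each copied vertex to its original and the sink to $v'$. Hence (2) yields $\mathfrak m(\mathcal Q)\le\mathfrak m(\mathcal P)$. ∎

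## 4 Complexity Results

We first prove the general upper bounds, and then apply the same argument directly to depth and tree size.

### 4.1 The General Case

Algorithm 1 builds a hypergraph $G$ in $n=|V|$ layers. Layer $k$ has at most one vertex $\langle\alpha,k\rangle$ for each sentence $\alpha$, and this vertex is derived from layer $k-1$ as cheaply as possible. We write $\mathcal B(\alpha,k)$ for $G_{\langle\alpha,k\rangle}$. Later additions to $G$ do not change this subgraph.

---

**Algorithm 1:** Layered iteration

**Input:** $\mathcal T$, $\eta$, and $\mathfrak D(\mathcal T,\eta)=(V,E)$, where $\mathcal T\models\eta$ and $n=|V|$

1. Let $G$ be the empty hypergraph.
2. For $k=1,\dots,n$ and each $\alpha\in V$, consider the following ways of adding a vertex $\langle\alpha,k\rangle$ with label $\alpha$ to $G$:
   - as a leaf, if $\alpha\in\mathcal T$;
   - with the incoming edge $(\mathcal S\times\{k-1\},\langle\alpha,k\rangle)$, if $(\mathcal S,\alpha)\in E$ and all elements of $\mathcal S\times\{k-1\}$ are vertices of $G$.

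   If there is such a way, use one that minimizes $\mathfrak m(\mathcal B(\alpha,k))$.
3. Return $\mathcal B(\eta,n)$.

---

We call the hypergraphs compared in Step 2 the *candidates* for $\mathcal B(\alpha,k)$. Every candidate is an admissible proof of $\alpha$, because edges lead from one layer to the next, each vertex receives at most one edge, leaves have labels in $\mathcal T$, and all vertex and edge labels come from $(V,E)$.

**Lemma 7.** *Let $\mathfrak m$ be a monotone recursive Φ-measure, $\mathfrak D$ a deriver, and $\eta$ a supported conclusion with $\mathcal T\models\eta$. Then Algorithm 1 returns an optimal proof of $\eta$ in time polynomial in $|\mathfrak D(\mathcal T,\eta)|+|\mathcal T|$.*

*Proof.* We show the following claim by induction on $k\le n$.

> If $\mathcal P$ is an admissible proof of $\alpha$ in which at most $k$ distinct sentences occur, then $\mathcal B(\alpha,k)$ exists and $\mathfrak m(\mathcal B(\alpha,k))\le\mathfrak m(\mathcal P)$.

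For $k=0$, there is no such proof. For $k\ge1$, choose a vertex $u$ of $\mathcal P$ with label $\alpha$ such that $\mathcal P_u$ has as few vertices as possible. Since $\mathcal P$ is acyclic, $\alpha$ labels no other vertex of $\mathcal P_u$.

If $u$ is a leaf, then $\alpha\in\mathcal T$, and we let $\mathcal Q$ be the candidate that consists of a single leaf. Otherwise, let $(S,u)$ be the incoming edge of $u$. Each $\mathcal P_s$ with $s\in S$ is admissible and omits $\alpha$, so it contains at most $k-1$ distinct sentences. By induction, $\mathcal B(\ell(s),k-1)$ exists and has weight at most $\mathfrak m(\mathcal P_s)$. Thus, the edge $\ell(S,u)\in E$ yields a candidate $\mathcal Q$ whose premises are proved by these $\mathcal B(\ell(s),k-1)$.

In both cases, $\mathcal B(\alpha,k)$ exists and

$$
\mathfrak m(\mathcal B(\alpha,k))\;\le\;\mathfrak m(\mathcal Q)\;\le\;\mathfrak m(\mathcal P_u)\;\le\;\mathfrak m(\mathcal P)
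$$

by Step 2, Lemma 6(b), and Lemma 6(a), respectively. This proves the claim.

By Definition 2, $\eta$ has an admissible proof, and every admissible proof contains at most $n$ distinct sentences. Hence $\mathcal B(\eta,n)$ exists and is optimal.

The algorithm inspects at most $n(n+|E|)$ candidates. Each has size at most $n\cdot|\mathfrak D(\mathcal T,\eta)|$, since it contains at most $n$ copies of each vertex and edge of $\mathfrak D(\mathcal T,\eta)$. By [P], their weights can be computed in polynomial time. In particular, the weights have polynomial length and can be compared in polynomial time. The theory is read only for the tests $\alpha\in\mathcal T$. ∎

We obtain the main theorem of [4], under the same conventions as there (see Section 2.2).

**Theorem 8.** *Let $\mathfrak m$ be a monotone recursive Φ-measure. Then $\mathsf{OP}_{\mathsf{binary}}(\mathfrak D,\mathfrak m)$ is in P if $\mathfrak D$ is a polynomial deriver, and in ExpTime if $\mathfrak D$ is an exponential deriver.*

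*Proof.* Run Algorithm 1 and compare the weight of its output with $q$. By Lemma 7 and [P], this decides the problem in time polynomial in $|\mathfrak D(\mathcal T,\eta)|$, $|\mathcal T|$, and the length of $q$. It remains to insert the size bounds of Definition 2. ∎

### 4.2 Proof Depth and Tree Size

The proofs of Lemma 7 and Theorem 8 use only [P] and the inequalities of Lemma 6. For concrete measures, these can be checked directly, without verifying [HI].

Let $c$ assign a non-negative rational cost to every sentence and every edge label. For a multiset $M$ of weights, *weighted depth* is defined by equation (1) with

$$
\mathsf{leaf}(\alpha):=c(\alpha),\qquad \mathsf{edge}(e,M):=c(e)+\max M,
$$

where $\max\emptyset:=0$. *Weighted tree size* uses $\sum M$ in place of $\max M$. Depth and tree size are special cases with constant costs. Weighted variants were proposed in the conclusion of [4], and one is implemented in [5].

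**Corollary 9.** *If the non-negative cost function $c$ is computable in polynomial time, then the conclusions of Lemma 7 and Theorem 8 hold for weighted depth and weighted tree size.*

*Proof.* Weights do not decrease along paths, which gives the inequality of Lemma 6(a). Lowering or deleting elements of a multiset of non-negative numbers increases neither its maximum nor its sum, which gives that of Lemma 6(b).

For [P], evaluate (1) bottom-up, using as a common denominator the product of the denominators of all costs that occur in the proof. A proof with $N$ vertices has at most $2^N$ paths, so no intermediate value exceeds $2^N$ times the largest of these costs. Thus all numbers have polynomial length. ∎

## 5 Conclusion

We have derived the general P and ExpTime bounds of [4] for monotone recursive Φ-measures from two inequalities and one induction. Unlike the greedy arguments, this induction never compares proofs of different sentences. In particular, it needs Lemma 6(a) only for subproofs that have the same conclusion as the whole proof.

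Algorithm 1 may evaluate an inference in each of its $n$ rounds, whereas a Dijkstra-like algorithm evaluates it at most once. Its output may also contain the same sentence in several layers. Neither point affects optimality or the complexity bounds, but the greedy algorithm is likely to remain the better choice in implementations.
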